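\documentclass[10pt]{article}
\usepackage{amsmath,amstext,amssymb,amsthm}
\title{On Elementary Proofs of the Gaussian Limit and Large Deviations for Queues with Randomly Scattered Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{example}{\sc Example}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\maketitle

\begin{abstract}
In the $RS/G/1$ queue, $n$ customers with i.i.d.\ service times arrive at i.i.d.\ epochs. We give short proofs of the two main limit theorems of Glynn and Honnappa for its workload. The first is the reflected Gaussian limit under nearly uniform scattering, nearly balanced load and finite service time variance. We derive it from the multivariate central limit theorem and one application of Doob's inequality, without any invariance principle. The second is the logarithmic asymptotic for workloads of order $n$. We derive it from Cram\'er's theorem and a distribution-free inequality that compares the workload with the input over a single interval. This argument covers all unbounded service time distributions, needs neither a partition of time nor a scattering density, and gives an explicit upper bound for every $n$.
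\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that each of $n$ customers picks a time at which to visit a server, without regard to the others. The arrival times $T_1,\ldots,T_n\geq 0$ are then independent and identically distributed (i.i.d.), with some distribution function $F$. The service times $V_1,\ldots,V_n\geq 0$ are i.i.d.\ and independent of the arrival times. This is the randomly scattered (RS) traffic model. The work arriving in $(s,t]$, and the workload of a server that starts empty and works at rate $c>0$, are
\begin{equation}\label{eq:model}
\Gamma_n(s,t]=\sum_{i=1}^n V_i\mathbf 1_{\{s<T_i\leq t\}},\qquad
W_n(t)=\sup_{0\leq s\leq t}\big(\Gamma_n(s,t]-c(t-s)\big).
\end{equation}

The model goes back to Gaver et al.\ \cite{GLP}, and its large population limits were studied by Louchard \cite{Lo} and Honnappa et al.\ \cite{HJW}. Our subject is the pair of results named in the title of Glynn and Honnappa \cite{GH}: the Gaussian limit for $W_n/\sqrt n$ (their Theorem 3.1) and the large deviations of $W_n(t)/n$ (their Theorem 6.1). We do not revisit their results on the distribution and tail of the limit process, or on periodic traffic.

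In both theorems the difficulty is to control a continuum of times. For the Gaussian limit, \cite{GH} separates the input into a random walk and an empirical process. It then combines Donsker's theorem, a strong approximation of the empirical process, the Brownian modulus of continuity and a random time change. Chakraborty and Honnappa \cite{CH} obtain rates by strong embedding, assuming exponential moments. In a different scaling, Bet \cite{Bet} uses a moment criterion for tightness, the functional limit theorem for renewal processes and a time change. One can also appeal to the theory of Donsker classes \cite{VW}, which rests on chaining. Marckert \cite{Ma} gives a simple proof for the unweighted empirical process, starting from Donsker's theorem for random walks.

For large deviations, \cite{GH} partitions time, estimates the work arriving within each cell, and takes three successive limits. Honnappa \cite{Ho} treats a customer-indexed workload through a sample path large deviations principle and contraction, and Della Corte and Mandjes \cite{DM} follow that route for scheduled arrivals.

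Here each difficulty is settled by one lemma with a short direct proof. In Lemma \ref{lem:osc} the input is kept whole: divided by time, it is a reverse martingale, and Doob's inequality bounds its oscillation. In Lemma \ref{lem:window} we take a union bound over the \emph{number of customers} responsible for a large workload, rather than over the time at which they began to arrive. There are then no cells to estimate. This also closes a gap, since the cell estimate in \cite{GH} fails for exponential service times; see Example \ref{ex:exp}.

Several of the ideas are classical. The reverse martingale property of the empirical distribution function can be found in \cite{SW}, and Reeve \cite{Re} uses a related martingale for a short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. Deducing tightness of martingales from finite-dimensional convergence is due to Loynes \cite{Lo70,Lo76} and Brown \cite{Br}. That a single interval determines the decay rate is a familiar principle for queues with many sources \cite{BD}, and the integral that ends the proof of Lemma \ref{lem:window} is the one in Fisher's rule for combining two significance levels \cite{Fi}. We have not seen Lemma \ref{lem:window} itself elsewhere.

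Section \ref{sec:osc} contains the oscillation bound, and Section \ref{sec:ht} the Gaussian limit. Section \ref{sec:ld}, which can be read independently, treats large deviations.

\section{Oscillations of RS Traffic}\label{sec:osc}
Assume in this section and the next that $EV_1^2<\infty$, and write $\mu=EV_1$ and $\sigma_V^2=\mathrm{Var}(V_1)$. Let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $(0,1)$ and independent of the service times. For $0\leq u\leq 1$, set
\[
Z_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\big(V_i\mathbf 1_{\{U_i\leq u\}}-\mu u\big),
\qquad Z(u)=\sigma_V B(u)+\mu B^0(u),
\]
where $B$ is a standard Brownian motion and $B^0$ is an independent Brownian bridge. Both processes are centered, with covariance $uEV_1^2-\mu^2uv$ for $u\leq v$. By the multivariate central limit theorem (CLT), the finite-dimensional distributions of $Z_n$ converge to those of $Z$. Let
\[
w_n(h)=\sup_{|u-v|\leq h}|Z_n(u)-Z_n(v)|.
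\]

\begin{lemma}\label{lem:osc}
For every $\epsilon>0$ and every integer $m\geq 3$,
\[
\limsup_{n\to\infty}\PP\big(w_n(1/m)>12\epsilon\big)\leq\frac{3(EV_1^2)^2}{m\epsilon^4}.
\]
\end{lemma}

\begin{proof}
Put $h=1/m$. The $\sigma$-fields $\mathcal G_u=\sigma(V_i,\max(U_i,u):i\leq n)$ decrease in $u$. Given $\mathcal G_u$, each $U_i$ that lies in $(0,u]$ is uniform there, so it lies in $(0,h]$ with probability $h/u$ when $u\geq h$. Hence
\[
M(u):=\frac hu Z_n(u)=E[Z_n(h)\mid\mathcal G_u],\qquad h\leq u\leq 1,
\]
is a reverse martingale, and $(|M|-\epsilon)^+$ is a reverse submartingale. Doob's maximal inequality, applied on finite sets of times and extended by right continuity, gives
\[
\PP\big(\sup|M|>2\epsilon\big)\leq\epsilon^{-1}E(|Z_n(h)|-\epsilon)^+.
\]

Any two points within distance $h$ lie in one of the intervals $[jh,(j+2)h]$, $0\leq j\leq m-2$. The increments of $Z_n$ are stationary (rotate the $U_i$'s modulo $1$). So its oscillation over each of these intervals has the law of its oscillation over $[h,3h]$, where $|Z_n|\leq 3|M|$. That oscillation is at most $6\sup|M|$, and therefore
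\[
\PP\big(w_n(h)>12\epsilon\big)\leq m\,\epsilon^{-1}E(|Z_n(h)|-\epsilon)^+.
\]
The variables $Z_n(h)$ are bounded in $L^2$, hence uniformly integrable. By the CLT, the last expectation converges to
\[
E(|Z(h)|-\epsilon)^+\leq\epsilon^{-3}EZ(h)^4\leq 3\epsilon^{-3}(hEV_1^2)^2.\qedhere
\]
\end{proof}

\section{The Workload in Heavy Traffic}\label{sec:ht}
Now let the service rate $c_n$ and the scattering distribution $F^{(n)}$ depend on $n$, with
\begin{equation}\label{eq:balance}
c_n=n\mu+a\sqrt n+o(\sqrt n),\qquad
F^{(n)}(t)=t+\frac{q(t)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big)
\end{equation}
uniformly in $t\in[0,1]$. Let $\tilde Z_n$ be a Gaussian process in $\mathcal D[0,1]$ with the mean and covariance of $\Gamma_n(-\infty,\cdot]$. Write $e(t)=t$ and $\Psi(f)(t)=\sup_{0\leq s\leq t}(f(t)-f(s))$. In the uniform norm, which dominates the Skorokhod distance, we have $\|\Psi(f)-\Psi(g)\|\leq 2\|f-g\|$.

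We use the following elementary fact about weak convergence in a separable metric space with metric $\rho$ \cite[Theorem 4.2]{Bi}. Suppose that $X_{n,m}\Rightarrow X_m$ as $n\to\infty$ for each $m$, that $X_m\Rightarrow X$, and that $\lim_m\limsup_n\PP(\rho(Y_n,X_{n,m})>\epsilon)=0$ for every $\epsilon>0$. Then $Y_n\Rightarrow X$.

\begin{theorem}\label{thm:gauss}
Assume \eqref{eq:balance} and $EV_1^2<\infty$. Then both $n^{-1/2}W_n$ and $n^{-1/2}\Psi(\tilde Z_n-c_ne)$ converge weakly in $\mathcal D[0,1]$ to $\Psi(Z+\mu q-ae)$.
\end{theorem}

\begin{proof}
Realize the $i$th arrival time as $\inf\{t:F^{(n)}(t)\geq U_i\}$. It is at most $t$ exactly when $U_i\leq F^{(n)}(t)$, so
\[
n^{-1/2}W_n=\Psi\big(Z_n\circ F^{(n)}+d_n\big),\qquad d_n:=\sqrt n\,\mu F^{(n)}-c_ne/\sqrt n.
\]
By \eqref{eq:balance}, $F^{(n)}\to e$ and $d_n\to d:=\mu q-ae$ uniformly. In particular $d\in\mathcal D[0,1]$.

Let $\pi_m(t)=\lfloor mt\rfloor/m$ and $X_{n,m}=\Psi(Z_n\circ\pi_m+d)$. This is a continuous function of the vector $(Z_n(j/m))_{j\leq m}$, so the CLT gives $X_{n,m}\Rightarrow X_m:=\Psi(Z\circ\pi_m+d)$. Since $Z$ has continuous paths, $X_m\to\Psi(Z+d)$ uniformly. Finally, as soon as $\|F^{(n)}-e\|\leq 1/m$,
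\[
\|n^{-1/2}W_n-X_{n,m}\|\leq 4w_n(1/m)+2\|d_n-d\|.
\]
Lemma \ref{lem:osc} and the fact recalled above now give the first limit.

For the second, take $\tilde Z_n=n\mu F^{(n)}+\sqrt n\,Z\circ F^{(n)}$. Then $n^{-1/2}\Psi(\tilde Z_n-c_ne)=\Psi(Z\circ F^{(n)}+d_n)$, which converges uniformly to $\Psi(Z+d)$, path by path.
\end{proof}

This is Theorem 3.1 of \cite{GH}, with a constant corrected. The drift is printed there as $\mu(q-ae)$, which is the drift for the service rate $\mu(n+a\sqrt n)+o(\sqrt n)$. That form is obtained by replacing $a$ with $\mu a$ above.

The variant in \cite{GH} in which some customers never arrive has the same proof. If the leading terms in \eqref{eq:balance} are $nb\mu$ and $bt$, with $0<b<1$, use $\pi_m(bt)$ in place of $\pi_m(t)$. The limit then has $Z(b\,\cdot)$ in place of $Z$.

\section{Large Deviations of the Workload}\label{sec:ld}
Fix $t>0$. By \eqref{eq:model}, $W_n(t)$ exceeds $y$ when some interval $(s,t]$ brings more than $y+c(t-s)$ units of work. The next lemma compares this event with its most likely single cause. It holds for every $n$ and for arbitrary distributions of $T_1$ and $V_1$.

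\begin{lemma}\label{lem:window}
Let $y\geq 0$ and $p=\sup_{0\leq s\leq t}\PP\big(\Gamma_n(s,t]>y+c(t-s)\big)$. Then
\[
p\leq\PP(W_n(t)>y)\leq np\big(1+\log(1/p)\big),
\]
where the right-hand side is read as $0$ if $p=0$.
\end{lemma}

\begin{proof}
The lower bound is immediate from \eqref{eq:model}. Give customer $i$ the age $t-T_i$ if $0<T_i\leq t$, and the age $\infty$ otherwise. List the customers by increasing age, breaking ties by index. Let $\tau_k\in[0,t)\cup\{\infty\}$ be the $k$th age, and let $S_k$ be the total service time of the first $k$ customers in the list. The list depends only on the arrival times, so $S_k$ and $\tau_k$ are independent. If $(s,t]$ contains exactly $k\geq 1$ arrivals, then $\Gamma_n(s,t]=S_k$ and $t-s>\tau_k$. Hence
\begin{equation}\label{eq:union}
\PP(W_n(t)>y)\leq\sum_{k=1}^n\PP(S_k>y+c\tau_k).
\end{equation}

Fix $k$ and let $H(u)=\PP(\tau_k\leq u)$. For $0\leq u<r\leq t$, the independent events $\{\tau_k\leq u\}$ and $\{S_k>y+cr\}$ together force $\Gamma_n(t-r,t]>y+cr$. Letting $r\downarrow u$, we get
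\[
H(u)\,\PP(S_k>y+cu)\leq p,
\]
and this is trivially true for $u=\infty$ as well. Now condition on $\tau_k$. Since $\PP(H(\tau_k)\leq z)\leq z$ for $0\leq z\leq 1$, as for any random variable and its distribution function,
\[
\PP(S_k>y+c\tau_k)\leq E\min\Big(1,\frac p{H(\tau_k)}\Big)
\leq\int_0^1\min\Big(1,\frac pz\Big)dz=p\big(1+\log(1/p)\big).
\]
Substituting in \eqref{eq:union} completes the proof.
\end{proof}

It remains to treat one interval, whose input is a sum of i.i.d.\ variables. Cram\'er's theorem, in the form proved in \cite{CP}, says that for any i.i.d.\ real $\xi_1,\xi_2,\ldots$ and any real $z$,
\begin{equation}\label{eq:cramer}
\frac1n\log\PP(\xi_1+\cdots+\xi_n\geq nz)\to-R(z),\quad
R(z):=\sup_{\theta\geq0}\big(\theta z-\log Ee^{\theta\xi_1}\big).
\end{equation}
In particular $0\leq R(z)\leq-\log\PP(\xi_1\geq z)$. So if $\PP(\xi_1>z)>0$, the convex function $R$ is finite near $z$, hence continuous at $z$, and \eqref{eq:cramer} also holds with ``$>nz$'' in place of ``$\geq nz$''.

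Let $F$ be fixed, and take $c=nc'$ and $y=nx$ with $c',x>0$. For $0\leq s\leq t$, define
\begin{align*}
v(s,\theta)&=\log E\exp\big(\theta V_1\mathbf 1_{\{s<T_1\leq t\}}\big),\\
I(s)&=\sup_{\theta\geq0}\big(\theta(x+c'(t-s))-v(s,\theta)\big),
\end{align*}
and let $I_*=\inf_{0\leq s\leq t}I(s)\geq 0$.

\begin{theorem}\label{thm:ld}
Suppose that $F(t)>F(0)$ and $\PP(V_1>x+c't)>0$. Then $I_*<\infty$,
\begin{equation}\label{eq:bound}
\PP(W_n(t)>nx)\leq n(1+nI_*)\,e^{-nI_*}\quad\text{for every }n\geq1,
\end{equation}
and
\[
\lim_{n\to\infty}\frac1n\log\PP(W_n(t)>nx)=-I_*.
\]
\end{theorem}

\begin{proof}
If $F(s)=F(t)$, then $I(s)=\infty$. Otherwise, as happens for $s=0$, the variables $\xi_i=V_i\mathbf 1_{\{s<T_i\leq t\}}$ exceed $z=x+c'(t-s)$ with positive probability. In that case $I(s)=R(z)<\infty$, and the lower bound of Lemma \ref{lem:window} and Cram\'er's theorem give
\[
\liminf_{n\to\infty}\frac1n\log\PP(W_n(t)>nx)\geq-I(s).
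\]
So $I_*$ is finite, and the lower limit is at least $-I_*$.

On the other hand, Markov's inequality applied to $\exp(\theta\Gamma_n(s,t])$ shows that $p\leq e^{-nI_*}$ in Lemma \ref{lem:window}. Since $p(1+\log(1/p))$ increases on $[0,1]$, this gives \eqref{eq:bound}, and with it the matching upper limit.
\end{proof}

Theorem \ref{thm:ld} contains Theorem 6.1 of \cite{GH}. The hypotheses there are that $F$ has a positive continuous density on $[0,t]$, and that the equation
\[
\frac{\partial v(s,\theta)}{\partial\theta}=x+c'(t-s)
\]
has a unique root $\theta(s)\geq0$ for each $s$ and each $x$ above the fluid workload $\sup_{0\leq s\leq t}\big(EV_1(F(t)-F(s))-c'(t-s)\big)\geq 0$. (This must be read for $s<t$. At $s=t$ there is no root, and the rate is $+\infty$.) The density gives $F(t)>F(0)$. The derivative is the mean of $\xi_1$ under an exponentially tilted law, so roots can exist for all large $x$ only if $V_1$ is unbounded. Thus our hypotheses hold. By concavity, $\theta(s)$ attains the supremum defining $I(s)$, so
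\[
I(s)=\theta(s)x-v(s,\theta(s))+\theta(s)c'(t-s),
\]
which is the rate denoted $I'(s)$ in \cite{GH}.

\begin{example}\label{ex:exp}
Let $V_1$ be exponential with mean $1$, as in both examples of \cite{GH}, and let $F$ have a positive density on $[0,t]$. The upper bound in \cite{GH} relies on the assertion that, for fixed $\delta>0$,
\[
\limsup_{n\to\infty}\frac1n\log\PP\big(\Gamma_n(s,s+h]\geq n\delta\big)\to-\infty\quad\text{as }h\downarrow0.
\]
However, the first customer alone produces this event with probability $(F(s+h)-F(s))e^{-n\delta}$. The left-hand side is therefore at least $-\delta$ for every cell $(s,s+h]\subset[0,t]$. Theorem \ref{thm:ld} needs no such estimate, and it confirms the decay rate stated in \cite{GH} for this queue.
\end{example}

\end{document}
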